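# Edge PageRank with Restricted Weights: Limits of the Axiomatic Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge PageRank is characterized by six axioms of Kucharczuk, Wąs and Skibski, provided that node weights range over all non-negative reals. We study how far the set of weights can be reduced. If weights come from an additive group $W$ containing 1, then the axioms characterize Edge PageRank among measures linear in the weights if and only if every real number is a ratio of two elements of $W$. For countable $W$, such as the integers, the heat kernel satisfies all six axioms for all but countably many values of its parameter. For integer or rational weights, we also find a sharp threshold for restoring uniqueness. If the decay factor $a\in(0,1)$ is algebraic of degree $d$, it is enough to prescribe the centralities on one path with $d+1$ edges. Prescribing them on all graphs without such a long path is not enough. If $a$ is transcendental, no finite family of graphs is enough.

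## 1 Introduction

Edge centrality measures rank the links of a network, such as hyperlinks, citations or flights. Axioms offer a principled way to choose among them: one decides which properties suit the application, and a characterization theorem names the measures that have them. Kucharczuk, Wąs and Skibski [8] gave such a theorem for Edge PageRank. Adapting a system for node PageRank [9], they proved that six axioms are satisfied by Edge PageRank, with any decay factor, and by nothing else.

Their theorem concerns graphs whose nodes carry arbitrary non-negative real weights. In applications, weights are often counts or are all equal to one, and the operations in the axioms keep integer weights integer. Someone who works with such networks has reason to accept the axioms only for integer weights. The known proof needs more, because it turns centralities into the weights of new nodes. We ask whether this is necessary.

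We show that it is. For weights from an additive group, we give an exact condition under which the characterization survives among measures linear in the weights (Theorem 1). The condition fails for every countable group and every proper subfield of $\mathbb R$. For countable groups, the axioms do not even distinguish PageRank from the heat kernel, one of its best-known alternatives (Theorem 2). The same holds for the axioms of node PageRank.

We then determine what has to be added for integer or rational weights. One of the six axioms fixes the centrality on a path with one edge, so it is natural to fix it on longer paths. The length required turns out to be exactly one more than the algebraic degree of the decay factor (Theorem 3). Thus two edges suffice for $0.85$, three are needed for $1/\sqrt2$, and no length suffices for $1/\pi$. This rests on a classification of all solutions whose values on some path are linearly dependent over $\mathbb Q$ (Theorem 4).

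The main difficulty lies in graphs with cycles. Since a centrality can no longer be used as a weight, it has to be produced by an auxiliary graph whose centralities are already known. Acyclic auxiliary graphs do not always suffice. We evaluate one family of cyclic graphs directly from the axioms, and prove by a separation argument that it supplies all the missing values.

## 2 Preliminaries

We use the model of [8]. A *graph* $G=(V,E,\phi,b)$ is a finite directed multigraph with labeled edges and possible loops. The function $\phi$ gives the start and end of each edge, and $b:V\to\mathbb R_{\ge0}$ gives the node weights. We write $e:(u,v)$ if $\phi(e)=(u,v)$, and $b(G)$ for the total weight. The sets of incoming and outgoing edges of $u$ are $E^-_u$ and $E^+_u$, and $\deg^+_u=|E^+_u|$.

A *sink* is a node without outgoing edges. An edge $e:(u,v)$ with $u\ne v$ is a *source edge* if no other edge is incident with $u$. It is *isolated* if, in addition, no other edge is incident with $v$. A *path* is a sequence of edges, possibly with repetitions, each starting where the previous one ends. The *successors* of $u$ are the ends of paths from $u$. We denote by $P_n$ the graph formed by $n$ edges in a row, with weight 1 on the first node and 0 on the other $n$ nodes.

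Distinct nodes $u,w$ are *out-twins* if some bijection $\psi:E^+_w\to E^+_u$ preserves the ends of edges. In particular, any two sinks are out-twins. To *redirect* $u$ into $w$, we delete the outgoing edges of $u$, move the ends of its remaining incoming edges to $w$, add $b(u)$ to $b(w)$, and delete $u$.

A *weight group* is an additive subgroup $W\subseteq\mathbb R$ with $1\in W$. We write $\mathbb QW$ for its span over $\mathbb Q$, and $\mathcal G_W$ for the class of graphs with all weights in $W$.

### 2.1 Edge PageRank and Functional Rankings

A *measure* $F$ on $\mathcal G_W$ assigns a real number $F_e(G)\ge0$, the *centrality* of $e$, to each edge $e$ of each $G\in\mathcal G_W$. It is *linear* if, for fixed $V,E,\phi$ and $e$, this number is a linear form in the weights.

For a graph $G$, define a vector $p^0\in\mathbb R^E$ and a matrix $A\in\mathbb Q^{E\times E}$ as follows. If $e$ starts at $u$, then
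$$p^0_e=\frac{b(u)}{\deg^+_u},\qquad A_{e,e'}=\begin{cases}1/\deg^+_u&\text{if }e'\in E^-_u,\\0&\text{otherwise.}\end{cases}$$
Put $p^k=A^kp^0$, and call the sequence $(p^k_e)_{k\ge0}$ the *profile* of $e$. Each column of $A$ sums to 0 or 1. Hence the powers of $A$ are bounded, and $\sum_ep^k_e\le b(G)$.

A *damping sequence* is a non-negative summable sequence $c=(c_k)_{k\ge 0}$ with $c_0=1$. It defines the linear measure
$$D^c_e(G)=\sum_{k\ge0}c_k\,p^k_e,$$
which is the edge version of a *functional ranking* [2]. Its values on $P_n$ are $c_0,\dots,c_{n-1}$, so different sequences give different measures.

*Edge PageRank* [4, 8] with decay factor $a\in[0,1)$, denoted by $PR^a$, is the case $c_k=a^k$. Equivalently, it is the unique solution of $x=p^0+aAx$. The *heat kernel* $HK^t$, for $t>0$, is the case $c_k=t^k/k!$. This is the edge version of Chung's measure [5], scaled so that $c_0=1$.

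## 3 Axioms and Main Results

The axioms of [8] are the following.

- **Node Deletion.** Deleting a node with no incident edges changes no centrality.
- **Edge Deletion.** Deleting an edge that starts at $u$ does not change the centrality of any edge whose start is neither $u$ nor a successor of $u$.
- **Edge Multiplication.** If all $k$ outgoing edges of a node have the same end, then deleting all but one of them multiplies the centrality of the remaining one by $k$ and changes no other centrality.
- **Edge Swap.** Exchanging the ends of two edges with equal centralities changes no centrality.
- **Node Redirect.** Redirecting $u$ into an out-twin $w$, with bijection $\psi$, adds the centrality of $\psi(e)$ to that of each $e\in E^+_w$ and changes no other centrality.
- **Baseline.** An isolated edge $e:(u,v)$ has centrality $b(u)$.

Every class $\mathcal G_W$ is closed under these operations. We call a measure on $\mathcal G_W$ *$W$-admissible* if it satisfies all six axioms there. Theorem 1 of [8] states that the $\mathbb R$-admissible measures are exactly the measures $PR^a$, $a\in[0,1)$. Our first result describes which weights this requires.

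**Theorem 1.** *For a weight group $W$, the following are equivalent.*

*(a) Every real number is a ratio of two elements of $W$.*

*(b) Every $W$-admissible measure agrees with some $PR^a$ on all acyclic graphs in $\mathcal G_W$.*

*(c) Every linear $W$-admissible measure equals some $PR^a$.*

Example 2 below gives a group $W\neq\mathbb R$ satisfying (a), and shows that linearity cannot be omitted from (c). For countable groups, the admissible measures come arbitrarily close to every functional ranking.

**Theorem 2.** *Let $W$ be a countable weight group.*

*(a) The measure $HK^t$ is $W$-admissible for all but countably many $t>0$.*

*(b) For every damping sequence $c$ and $\varepsilon>0$, there is a $W$-admissible $D^{c'}$ with $\sum_e|D^c_e(G)-D^{c'}_e(G)|\le\varepsilon\, b(G)$ for every graph $G$.*

The next theorem gives matching upper and lower bounds on the path length that restores uniqueness. It assumes neither linearity nor continuity.

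**Theorem 3.** *Let $W\subseteq\mathbb Q$ be a weight group and let $a\in(0,1)$.*

*(a) If $a$ is algebraic of degree $d$, then $PR^a$ is the only $W$-admissible measure that agrees with $PR^a$ on $P_{d+1}$.*

*(b) If $a$ is algebraic of degree $d$, then some $W$-admissible measure agrees with $PR^a$ on every graph in $\mathcal G_W$ without a path of $d+1$ edges, but is not Edge PageRank for any decay factor.*

*(c) Let $a$ be transcendental, and let $\mathcal F\subseteq\mathcal G_W$ be either a finite family or the family of all acyclic graphs. Then some $W$-admissible measure agrees with $PR^a$ on $\mathcal F$, but is not Edge PageRank for any decay factor.*

Part (a) follows from a classification. We call a damping sequence *recurrent* if, for some $d\ge1$, the numbers $c_0,\dots,c_{d-1}$ are linearly independent over $\mathbb Q$ and there are rationals $q_i$ with
$$c_{k+d}=\sum_{i<d}q_i\,c_{k+i}\qquad\text{for all }k\ge0.\tag{1}$$

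**Theorem 4.** *Let $W\subseteq\mathbb Q$ be a weight group. For a measure $F$ on $\mathcal G_W$, the following are equivalent.*

*(a) $F$ is $W$-admissible, and for some $n$ its $n$ values on $P_n$ are linearly dependent over $\mathbb Q$.*

*(b) $F=D^c$ for a recurrent damping sequence $c$.*

*In particular, the rational-valued $W$-admissible measures are exactly the measures $PR^a$ with rational $a\in[0,1)$.*

The last sentence holds because a recurrent sequence of rationals must have $d=1$. Theorem 4 also shows that Theorem 2(a) needs its exceptional set. For algebraic $t$, the numbers $t^k/k!$ are linearly dependent over $\mathbb Q$. They satisfy no recurrence (1), since $e^{tz}$ is not a rational function of $z$. So $HK^t$ is not even $\mathbb Z$-admissible.

**Example 1.** The sequence $(1,1/\sqrt2,0,0,\dots)$ is recurrent with $d=2$. Thus the measure $p^0+p^1/\sqrt2$, which looks only one step back, satisfies all six axioms for rational weights. On $P_2$, its values are $1,\,1/\sqrt2$. On $P_3$ with the weight doubled, they are $2,\,\sqrt2,\,0$. The edge of value $\sqrt2$ outranks the edge of value 1, yet the edges that follow them are ranked in the opposite order. No Edge PageRank allows this.

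## 4 Proof of Non-Uniqueness

In this section, we construct admissible measures other than Edge PageRank. We use the fact that $PR^z$ satisfies the six axioms for every $z\in[0,1)$ [8, Lemma 2].

**Lemma 5.** *Every $D^c$ satisfies the five axioms other than Edge Swap. Moreover, exchanging the ends of two edges with equal profiles changes no profile.*

*Proof.* Node Deletion, Edge Deletion, Edge Multiplication and Node Redirect are linear identities whose hypotheses do not involve the measure. They hold for $PR^z=\sum_kz^kp^k$ for all $z\in[0,1)$. Comparing coefficients, they hold for each $p^k$, and hence for $D^c$. Baseline holds because an isolated edge starting at $u$ has profile $(b(u),0,0,\dots)$.

Two edges with equal profiles have equal $PR^z$ for every $z$. Swapping their ends therefore preserves every $PR^z$, and so every $p^k$. ∎

Call a measure *separating* if the centrality of an edge depends only on its profile, and edges of one graph with different profiles have different centralities. By Lemma 5, a separating measure satisfies Edge Swap.

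We first show that each of (b) and (c) implies (a) in Theorem 1.

**Lemma 6.** *If some real number is not a ratio of two elements of $W$, then some linear $W$-admissible measure differs from every $PR^a$ on $P_3$.*

*Proof.* Let $\tau$ be such a number. It is nonzero, and we may take it positive. Put
$$D^c=\frac{PR^0+\tau\, PR^{1/2}}{1+\tau}.$$
On $\mathcal G_W$, both $PR^0$ and $PR^{1/2}$ take values in $\mathbb QW$. Suppose two edges have equal $D^c$. The differences $\delta,\delta'$ of their $PR^0$ and $PR^{1/2}$ values then satisfy $\delta+\tau\delta'=0$. If $\delta'\ne0$, clearing denominators expresses $\tau$ as a ratio of elements of $W$. So $\delta=\delta'=0$, and the swap preserves both PageRanks. With Lemma 5, this proves admissibility. Finally, for $\theta=\tau/(1+\tau)$ we have $c_1^2=\theta^2/4\ne\theta/4=c_2$. ∎

Next, we use a free parameter to avoid all accidental ties.

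**Lemma 7.** *Let $W$ be countable and $d\ge1$. Let $c_0=1$ and $c_1,\dots,c_{d-1}\ge0$ satisfy $\sum_{k<d}c_k\delta_k\neq0$ for every nonzero $\delta\in(\mathbb QW)^d$. Let $\sum_k g_kt^k$ have positive coefficients and converge for $|t|<\rho$, where $0<\rho\le\infty$. Put $c_k=g_kt^k$ for $k\ge d$. Then $D^c$ is $W$-admissible for all but countably many $t\in(0,\rho)$.*

*Proof.* Up to isomorphism, $\mathcal G_W$ is countable, so only countably many profiles occur. The difference $\delta$ of two distinct profiles is a nonzero bounded sequence in $\mathbb QW$. The corresponding centralities differ by
$$\sum_{k<d}c_k\delta_k+\sum_{k\ge d}g_k\delta_kt^k.$$
By the hypotheses, this power series in $t$ is not identically zero, so it has at most countably many zeros in $(0,\rho)$. For $t$ outside all these zero sets, $D^c$ is separating. Lemma 5 completes the proof. ∎

*Proof of Theorem 2.* For (a), apply Lemma 7 with $d=1$ and $g_k=1/k!$. For (b), choose a positive damping sequence $g$ with $\sum_k|c_k-g_k|<\varepsilon/2$. Apply Lemma 7 with $d=\rho=1$, and take $t$ close enough to 1 that $\sum_kg_k(1-t^k)<\varepsilon/2$. The bound follows from $\sum_ep^k_e\le b(G)$. ∎

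*Proof of Theorem 3(b).* The numbers $1,a,\dots,a^{d-1}$ are linearly independent over $\mathbb QW=\mathbb Q$. Apply Lemma 7 with $c_k=a^k$ for $k<d$ and $g_k=1/k!$. In a graph without a path of $d+1$ edges, $p^k=0$ for $k\ge d$, so $D^c=PR^a$ there. The sequence $c$ is positive and $c_{k+1}/c_k\to0$, so it is not geometric. ∎

*Proof of Theorem 3(c).* For rational weights, $PR^z_e(G)$ is a rational function of $z$ with rational coefficients. Since $a$ is transcendental, the value at $a$ determines this function. Hence $PR^a$ is separating, with values in $\mathbb Q(a)$. Let $\varepsilon>0$ lie outside $\mathbb Q(a)$, and let $Y_e(G)$ be a rational number depending only on the profile of $e$. A tie in $PR^a+\varepsilon Y$ forces a tie in $PR^a$, so $PR^a+\varepsilon Y$ is separating too.

Suppose $\mathcal F$ is finite. For large $N$, there is a nonzero rational vector $(y_2,\dots,y_N)$ such that $Y=\sum_{k=2}^Ny_kp^k$ vanishes on the finitely many edges of graphs in $\mathcal F$. For small $\varepsilon$, we have $PR^a+\varepsilon Y=D^c$ for a damping sequence $c$, so this measure is admissible. As $c_1=a$ and $c\ne(a^k)_k$, the sequence is not geometric.

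For the acyclic graphs, take $Y=L$, where
$$L_e(G)=\lim_{z\to1^-}(1-z)PR^z_e(G).\tag{2}$$
The rational function under the limit takes values in $[0,b(G)]$ on $[0,1)$, so the limit exists and is a non-negative rational. The measure $L$ inherits the four linear axioms, and it vanishes on isolated edges and on acyclic graphs. Thus $PR^a+\varepsilon L$ is admissible and agrees with $PR^a$ on acyclic graphs. This rules out every other decay factor. It also differs from $PR^a$, because $L=1$ on a single loop at a node of weight 1. ∎

For recurrent sequences, we need a fact from linear algebra, which we use again in Section 5. Maps defined on numbers act on vectors entry by entry.

**Lemma 8.** *Let the reals $\omega_0,\omega_1,\dots$ tend to 0 and span a finite-dimensional space $B$ over $\mathbb Q$. Let $\Theta:B\to B$ be $\mathbb Q$-linear with $\Theta\omega_n=\omega_{n+1}$. Let $C$ be a rational square matrix with bounded powers, and $q$ a rational vector. Then $x=\omega_0q+C\Theta x$ has exactly one solution with entries in $B$. It satisfies*
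$$\lambda(x)=\sum_{n\ge0}\lambda(\omega_n)\,C^nq$$
*for every $\mathbb Q$-linear $\lambda:B\to\mathbb R$ with $\lambda(\omega_n)\to0$. In particular, $x=\sum_n\omega_nC^nq$.*

*Proof.* Each $y\in B$ is a rational combination of finitely many $\omega_i$. Hence $\Theta^Ny\to0$ and $\lambda(\Theta^Ny)\to0$ as $N\to\infty$. Since $C$ is rational, it commutes with $\Theta$ and $\lambda$.

If $x=C\Theta x$, then $x=C^N\Theta^Nx\to0$, so $x=0$. Thus $x\mapsto x-C\Theta x$ is injective, and by finite dimension it is bijective. Iterating the equation gives
$$x=\sum_{n<N}\omega_nC^nq+C^N\Theta^Nx.$$
Apply $\lambda$ and let $N\to\infty$. ∎

**Lemma 9.** *In Theorem 4, (b) implies (a).*

*Proof.* Let $B$ be the space with basis $c_0,\dots,c_{d-1}$, and define $\Theta c_i=c_{i+1}$ for $i<d$. By (1) and induction, $c_k\in B$ and $\Theta c_k=c_{k+1}$ for all $k$. By Lemma 8, $D^c(G)$ is the unique solution in $B^E$ of $x=p^0+A\Theta x$.

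Swapping the ends of two edges with equal entries of $x$ preserves the out-degrees and the multiset of values entering each node. So $x$ also solves the system of the new graph, which proves Edge Swap. Lemma 5 gives the other axioms, and (1) shows that the values on $P_{d+1}$ are dependent. ∎

## 5 Proof of Uniqueness

Throughout this section, $F$ is a $W$-admissible measure and all graphs belong to $\mathcal G_W$. We proceed in three stages.

- We introduce *feeders*, which are auxiliary graphs that stand in for unavailable weights. We show that $F$ is determined on a graph once suitable feeders exist (Proposition 10 and Lemmas 11 and 12).
- We determine $F$ on acyclic graphs and finish the proof of Theorem 1 (Lemmas 13 and 14).
- For $W\subseteq\mathbb Q$, we evaluate feeders with cycles and finish the proofs of Theorems 3 and 4 (Lemmas 15 and 16).

### 5.1 Feeders

We start with two general properties. The second extends Proposition 3 of [8].

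**Proposition 10.**

*(a) (Anonymity) Corresponding edges of isomorphic weighted graphs have equal centralities.*

*(b) (Upstream) Let $U$ be a set of nodes of both $G$ and $G'$, which no edge enters from outside in either graph. Suppose that the nodes of $U$ have the same weights and outgoing edges in both graphs. Suppose also that each of these edges has the same end in both graphs or ends outside $U$ in both. Then these edges have the same centralities in $G$ and $G'$.*

*Proof.* For (a), take a node $u$ of $G$ and add an out-twin $u'$ with weight 0, no incoming edges and fresh labels. Redirecting $u'$ into $u$ gives $G$. Redirecting $u$ into $u'$ gives $G$ with $u$ and its outgoing edges renamed. By Node Redirect, the two results have the same centralities. Repeating this for all nodes, we can turn two isomorphic graphs into one common copy with fresh labels.

For (b), delete from $G$ all edges that start outside $U$. Add an isolated node $s$, and redirect into it all other nodes outside $U$, which are now sinks. By Edge Deletion, Node Deletion and Node Redirect, the edges starting in $U$ keep their centralities. Do the same in $G'$. In each graph, let the initial weight of $s$ be the total weight outside $U$ in the other graph. The two resulting graphs are then identical. ∎

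By Upstream, adding or removing a separate component does not affect the rest of a graph. Neither does moving the end of an edge from one sink to another. With Baseline, Upstream also shows that the centrality of a source edge is the weight of its start.

A *feeder* is a graph $X$ with a distinguished edge $f:(u,s)$ such that all outgoing edges of $u$ end in sinks, and $s$ has weight 0 and no other incoming edge. Its *value* is $F_f(X)$ and its *degree* is $\deg^+_u$. Let $M$ be the set of values of all feeders. By Baseline, $M$ contains every non-negative element of $W$.

We use two operations.

- To *feed* $x\in M$ to a node $v$ of a graph, add a disjoint copy of a feeder of value $x$ and identify its sink $s$ with $v$. By Upstream, $f$ still has centrality $x$.
- To *cut* an edge $e:(u,v)$ of centrality $x\in M$, add any feeder of value $x$ as a separate component and swap the ends of $e$ and $f$. Now $e$ ends in a new sink and $x$ is fed to $v$. By Edge Swap, no centrality changes.

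Cutting the distinguished edge of an attached feeder turns that feeder into a separate component and attaches another in its place. So the effect of feeding $x$ does not depend on the choice of feeder.

**Lemma 11.** *The set $M$ is closed under addition and under multiplication by non-negative rationals. Feeding both $x$ and $y$ to a node of $G$ gives the edges of $G$ the same centralities as feeding $x+y$ to it.*

*Proof.* Take a feeder of value $x$ and degree $n$, and move the ends of all outgoing edges of $u$ to $s$. By Edge Multiplication, deleting all of them except $f$ gives $f$ centrality $nx$. Adding $kn-1$ copies of $f$ then gives it centrality $x/k$. After moving the ends of these copies to a new sink, we have a feeder of value $x/k$ and degree $kn$.

Now feed $x$ and $y$ to a node of $G$ using feeders of the same degree $n$, whose distinguished edges start at $u$ and $u'$. Move the ends of all other outgoing edges of $u$ and $u'$ to one new sink. Then $u$ and $u'$ are out-twins. Redirecting $u'$ into $u$ merges the two feeders into one, of value $x+y$ and degree $n$, and does not affect the edges of $G$.

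Merging $k$ copies of the feeder from the first paragraph gives a feeder of value $x$ and degree $kn$. Hence any two elements of $M$ have feeders of a common degree, and both claims follow. ∎

For $x\in M$, feed $x$ to the start of an isolated edge whose nodes have weight 0, and let $Tx$ be the centrality of that edge. The resulting graph is itself a feeder, so $T$ maps $M$ to $M$. This map plays the role of multiplication by the decay factor.

**Lemma 12.** *The map $T$ extends to a $\mathbb Q$-linear map on $M-M=\{x-y:x,y\in M\}$. Moreover, the following hold in every graph $G$.*

*(a) If all incoming edges of $u$ have centralities in $M$, then every $e\in E^+_u$ satisfies*
$$F_e(G)=\frac1{\deg^+_u}\Big(b(u)+\sum_{e'\in E^-_u}TF_{e'}(G)\Big)\in M.$$

*(b) If $x\in M^E$ satisfies $x=p^0+ATx$, then $F(G)=x$.*

*Proof.* For (a), let $x_1,\dots,x_n$ be the centralities of the incoming edges of $u$. Cut all these edges, including loops. Let $U$ consist of $u$ and the feeders now attached to it. No edge enters $U$, and all outgoing edges of $u$ end outside $U$. By Upstream, we may replace everything outside $U$ with one sink. By Edge Multiplication, it then suffices to treat the case $\deg^+_u=1$.

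Replace $u$ with out-twins $u_0,\dots,u_n$. Node $u_0$ has weight $b(u)$ and no incoming edges. For $i\ge1$, node $u_i$ has weight 0 and receives only the $i$-th feeder. By Upstream, their outgoing edges have centralities $b(u),Tx_1,\dots,Tx_n$. Redirecting these nodes into one restores $u$ and adds up the centralities. This proves the formula, and the value lies in $M$ by Lemma 11.

Apply (a) to a node of weight 0 and out-degree 1 that is fed $x$ and $y$. With Lemma 11, this gives $T(x+y)=Tx+Ty$. So $T(x-y)=Tx-Ty$ defines an additive, and hence $\mathbb Q$-linear, extension.

For (b), add for each $e\in E$ a separate feeder of value $x_e$, with distinguished edge $f_e$. Let $G'$ be the graph obtained by exchanging the ends of $e$ and $f_e$ for all $e$. In $G'$, the nodes of $G$ receive only the edges $f_e$. So (a) gives
$$F_e(G')=(p^0+ATx)_e=x_e=F_{f_e}(G').$$
By Edge Swap, we may undo the exchanges one at a time without changing any centrality. Removing the feeders then gives $F(G)=x$. ∎

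### 5.2 Acyclic Graphs and Ratios of Weights

From now on, put $c_k=T^k1$.

**Lemma 13.** *The sequence $c$ is a damping sequence, $T^kx=c_kx$ for all $x\in\mathbb QW$, and $F=D^c$ on acyclic graphs.*

*Proof.* The non-negative elements of $\mathbb QW$ lie in $M$, and $T^kM\subseteq M\subseteq\mathbb R_{\ge0}$. So the $\mathbb Q$-linear map $T^k$ is non-decreasing on $\mathbb QW$. It equals $c_kx$ at every rational $x$, and therefore on all of $\mathbb QW$.

Let $G$ be acyclic. Applying Lemma 12(a) in topological order gives $F(G)\in M^E$ and $F(G)=p^0+ATF(G)$. As $A$ is nilpotent, iteration yields $F(G)=\sum_kA^kT^kp^0=\sum_kc_kp^k$.

It remains to prove summability. Let $G_k$ be $P_k$ with a loop added at its last node, and let $y_k$ be the centrality of this loop. For $k\ge1$, the last two nodes are out-twins, and the edge between them has centrality $c_{k-1}$ by Upstream. Redirecting the earlier node into the later one gives a copy of $G_{k-1}$. Hence $y_{k-1}=c_{k-1}+y_k$. Since all $y_k$ are non-negative, $\sum_kc_k\le y_0$. ∎

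**Lemma 14.** *In Theorem 1, (a) implies (b) and (c).*

*Proof.* Put $a=c_1$ and write $a=y/x$ with $x,y\in W$. Then $Tx=y$, so
$$c_{k+1}x=T^{k+1}x=T^ky=c_ky.$$
Thus $c_k=a^k$, and $a<1$ by summability. Lemma 13 now gives (b).

Let $N$ be the set of finite sums $\sum_ka^kx_k$ with $x_k\in\mathbb QW$. Since $a^kx_k=T^kx_k$, the map $T$ acts on $N$ as multiplication by $a$. Also, such a sum lies in $M$ whenever all $x_k\ge0$.

We claim that every positive $y=\sum_{k=0}^na^kx_k\in N$ lies in $M$. By (a), the $\mathbb Q$-space $\{z\in\mathbb QW:a^kz\in\mathbb QW\}$ is nonzero, and hence dense in $\mathbb R$. For $1\le k\le n$, choose $z_k<x_k$ in this space. Then
$$y=\Big(x_0+\sum_{k=1}^na^kz_k\Big)+\sum_{k=1}^na^k(x_k-z_k).$$
The first term lies in $\mathbb QW$, and it is positive if each $z_k$ is close enough to $x_k$. This proves the claim.

Now let $F$ be linear, and fix $V,E,\phi$ and a node $v$. Write $\det(I-aA)=x/x'$ with $x,x'\in W$ and $x>0$. Let $G$ have weight $x$ at $v$ and 0 elsewhere. By Cramer's rule, each entry of $PR^a(G)$ is $x'$ times a rational polynomial in $a$. It is therefore a non-negative element of $N$, and lies in $M$. Lemma 12(b) gives $F(G)=PR^a(G)$. So the linear forms defining $F$ and $PR^a$ have the same coefficient of $b(v)$. As $v$ was arbitrary, (c) follows. ∎

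Lemmas 6 and 14 prove Theorem 1. We now show that linearity is needed in its part (c).

**Example 2.** Let $a\in(0,1)$ be transcendental. Choose a $\mathbb Q(a)$-linear map $\pi:\mathbb R\to\mathbb Q(a)$ with $\pi(1)=1$, and put $W=\pi^{-1}(\mathbb Q)$. Then $a\notin W$. As $\mathbb R$ has infinite dimension over $\mathbb Q(a)$, for every real $\tau$ there is $x\ne0$ with $\pi(x)=\pi(\tau x)=0$. So $W$ satisfies Theorem 1(a).

Let $G^\pi$ be $G$ with the rational, possibly negative, weights $\pi\circ b$. Profiles, $PR^z$ and the limit $L$ from (2) extend linearly to such weights. Define
$$F'_e(G)=PR^a_e(G)+\frac{|L_e(G^\pi)|}{(1-a)^2}.$$
This agrees with $PR^a$ on acyclic graphs, but not on a single loop at a node of weight 1. We check Node Redirect and Edge Swap, the other axioms being immediate.

The vector $\ell=L(G^\pi)$ satisfies $\ell=A\ell$, so $|\ell|\le A|\ell|$ entrywise. Summing the entries forces equality, and forces $\ell$ to vanish on edges that end in sinks. Hence edges with a common end never have entries of opposite signs. Their absolute values therefore add, which gives Node Redirect.

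Suppose two edges have equal $F'$. Applying $\pi$ and using transcendence, they have the same rational function $PR^z_e(G^\pi)+|\ell_e|/(1-z)^2$. Its first term has at most a simple pole at 1, so the two terms agree separately. The edges thus have equal $PR^z(G^\pi)$ for all $z$, and equal $PR^a(G)$. The swap preserves the incoming sums in the PageRank equations, so it preserves these vectors, and hence $F'$.

### 5.3 Graphs with Cycles

For the rest of this section, assume that $W\subseteq\mathbb Q$ and that Theorem 4(a) holds. By Lemma 13, the values of $F$ on $P_n$ are $c_0,\dots,c_{n-1}$. Let $d$ be least such that $c_0,\dots,c_d$ are dependent, and write $c_d=\sum_{i<d}q_ic_i$. Applying $T^k$ gives (1), so $c$ is recurrent.

Let $B$ be the span of $c$ over $\mathbb Q$. It is finite-dimensional and $T$-invariant, and $T^ky\to0$ for all $y\in B$. Hence $I-\mu T^r$ is injective, and so invertible, on $B$ for all $r\ge1$ and rational $\mu\in[0,1]$.

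By Lemma 8, $D^c(G)$ lies in $B^E$ and solves $x=p^0+ATx$. In view of Lemma 12(b), it remains to show that its entries lie in $M$.

Acyclic feeders cannot always provide these values. Suppose that $c_k=a^k$ with $a=2-\sqrt2$. Their values are then polynomials in $a$ with non-negative rational coefficients, which stay non-negative under the conjugation $\sqrt2\mapsto-\sqrt2$. But a loop at a node of weight 1 requires $1/(1-a)=1+\sqrt2$, whose conjugate is negative. We therefore build feeders with cycles.

**Lemma 15.** *Let $r\ge2$ and $m\ge1$ be integers, and let $S=\frac m{m+1}T^r$ on $B$. Then $(I-S)^{-1}1\in M$.*

*Proof.* Let $H$ have nodes $v_1,\dots,v_r,o,s$, all of weight 0, and the following edges:

- one edge $(v_i,v_{i+1})$ for each $i<r$;
- $m$ parallel edges $(v_r,v_1)$;
- the edges $(v_r,o)$ and $f:(o,s)$.

For $x\in M$, feed $x$ to $v_1$ and let $g(x)$ be the centrality of $f$. The resulting graph is a feeder, so $g(x)\in M$. Put $J=T^{r+1}/(m+1)$. We derive two identities for $g$, and then show that $g(1)=J(I-S)^{-1}1$.

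*Step 1: for all $x,x'\in M$,*
$$g(x+x')=g(x+Sx')+Jx'.\tag{3}$$

Add to $H$ nodes $v'_1,\dots,v'_r,o'$ of weight 0. Add edges $(v'_i,v'_{i+1})$ for $i<r$, edges $(v'_r,o')$ and $(o',s)$, and $m$ edges $(v'_r,v_1)$. Feed $x$ to $v_1$ and $x'$ to $v'_1$.

By Lemma 12(a), each outgoing edge of $v'_r$ has centrality $T^rx'/(m+1)\in M$, and $(o',s)$ has centrality $Jx'$. If we cut the $m$ edges $(v'_r,v_1)$, then no primed node has a path to $o$. So, by Upstream and Lemma 11, $f$ has centrality $g(x+Sx')$.

In the uncut graph, redirect $o'$ into $o$, then $v'_r$ into $v_r$, and so on down to $v'_1$ into $v_1$. Each pair consists of out-twins when its turn comes. The first redirection adds $Jx'$ to the centrality of $f$, and the others leave it unchanged. The result is $H$ with both $x$ and $x'$ fed to $v_1$. Lemma 11 now gives (3).

*Step 2: for every integer $n\ge1$,*
$$g(n)=n\,g(1).\tag{4}$$

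Take $n$ disjoint copies of $H$, indexed by superscripts. Feed 1 to each $v^i_1$ through a source edge from a node $v^i_0$ of weight 1. Replace the edge $(v^i_1,v^i_2)$ by $n$ parallel edges $e^{i1},\dots,e^{in}$. By Edge Multiplication, each copy of $f$ still has centrality $g(1)$.

By Anonymity, all $n^2$ edges $e^{ij}$ have equal centralities. We may therefore swap the ends of $e^{ij}$ and $e^{ji}$ for all $i<j$. Now every $v^i_1$ has exactly one edge to every $v^j_2$.

Next, redirect all copies of each node into its first copy, treating the nodes in the order
$$s,\ o,\ v_1,\ v_0,\ v_r,\ v_{r-1},\ \dots,\ v_2.$$
At each stage, the copies concerned are out-twins. Merging the copies of $o$ gives $f$ centrality $ng(1)$, and the other stages do not affect it. Finally, reduce the $n$ parallel edges $(v_1,v_2)$ to one by Edge Multiplication. The result is $H$ fed through a source edge from a node of weight $n$, which proves (4).

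*Step 3: evaluating $g(1)$.* For $x\in M\cap B$, put $h(x)=g(x)-J(I-S)^{-1}x$. Equations (3) and (4) become
$$h(x+x')=h(x+Sx'),\qquad h(n)=n\,h(1).$$
By the first equation, a summand $S^{j+1}1$ in the argument of $h$ may be replaced by $S^j1$. Repeating this, we get
$$h\big(\chi(S)1\big)=h\big(\chi(1)\big)=\chi(1)\,h(1)\tag{5}$$
for every nonzero polynomial $\chi$ with non-negative integer coefficients.

Scale the characteristic polynomial of $S$ on $B$ to have integer coefficients. Write it as $\chi_+-\chi_-$, where both polynomials are nonzero and have non-negative integer coefficients. By the Cayley–Hamilton theorem, $\chi_+(S)1=\chi_-(S)1$. Since $I-S$ is invertible, $\chi_+(1)\ne\chi_-(1)$. So (5) forces $h(1)=0$.

Thus $g(1)=J(I-S)^{-1}1$. As $S^2=\frac{m^2}{m+1}T^{r-1}J$, we conclude that
$$(I-S)^{-1}1=1+S1+\frac{m^2}{m+1}\,T^{r-1}g(1)\in M.\qquad∎$$

It remains to show that these feeders generate every value we need.

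**Lemma 16.** *For every graph $G$ and edge $e$, we have $D^c_e(G)\in M$.*

*Proof.* As $A$ and $p^k$ are non-negative, the support of $p^k$ determines the support of $p^{k+1}$. There are finitely many possible supports. So there are $k_0$ and $r\ge2$ such that $p^k$ and $p^{k+r}$ have the same support for all $k\ge k_0$. Write
$$D^c_e(G)=\sum_{k<k_0}c_kp^k_e+\sum_{j=k_0}^{k_0+r-1}\ \sum_{n\ge0}c_{j+rn}\,p^{j+rn}_e.$$
The first sum lies in $M$, because each $p^k_e$ is a non-negative rational. Fix $j$, and put
$$\omega_n=c_{j+rn},\qquad \beta_n=p^{j+rn}_e,\qquad \xi=\sum_{n\ge0}\beta_n\omega_n.$$
It suffices to prove that $\xi\in M$. Suppose not. Then $\xi\ne0$, so all $\beta_n$ are positive by the choice of $k_0$ and $r$.

Let $B'\subseteq B$ be the span of the $\omega_n$, and let $\Theta$ be the restriction of $T^r$ to $B'$. Lemma 8, with $C=A^r$ and $q=p^j$, shows that $\xi\in B'$. It also shows that every $\mathbb Q$-linear $\lambda:B'\to\mathbb R$ with $\lambda(\omega_n)\to0$ satisfies
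$$\lambda(\xi)=\sum_{n\ge0}\beta_n\lambda(\omega_n).\tag{6}$$

Choose a basis to identify $B'$ with $\mathbb Q^l\subseteq\mathbb R^l$. The point $\xi$ lies outside the real convex cone generated by $M\cap B'$. Otherwise, by Carathéodory's theorem, it would be a non-negative combination of linearly independent vectors from $M\cap B'$. The coefficients would then be rational, giving $\xi\in M$. By the separating hyperplane theorem, there is a nonzero linear functional $\lambda$ on $\mathbb R^l$ with
$$\lambda\ge0\ \text{ on }M\cap B',\qquad\lambda(\xi)\le0.$$
In particular, all $\lambda(\omega_n)$ are non-negative. At least one is positive, since the $\omega_n$ span $\mathbb R^l$.

We now show that (6) applies to this $\lambda$. Let $\mu=m/(m+1)$. By Lemma 15, for every $N$,
$$(I-\mu\Theta)^{-1}\omega_N=T^{j+rN}(I-\mu T^r)^{-1}1\in M\cap B'.$$
We also have
$$(I-\mu\Theta)^{-1}\omega_0=\sum_{n<N}\mu^n\omega_n+\mu^N(I-\mu\Theta)^{-1}\omega_N.$$
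Applying $\lambda$ and dropping the last, non-negative term gives
$$\sum_{n<N}\mu^n\lambda(\omega_n)\le\lambda\big((I-\mu\Theta)^{-1}\omega_0\big).$$
Let $m\to\infty$. Since $I-\Theta$ is invertible and matrix inversion is continuous, the right side tends to a finite number independent of $N$. Hence $\sum_n\lambda(\omega_n)<\infty$, and so $\lambda(\omega_n)\to0$. Now (6) gives $\lambda(\xi)>0$, a contradiction. ∎

*Proof of Theorem 4.* Under (a), we have shown that $c$ is recurrent and that $D^c(G)$ solves $x=p^0+ATx$. Lemmas 16 and 12(b) give $F(G)=D^c(G)$ for every $G$. The converse is Lemma 9. ∎

*Proof of Theorem 3(a).* Let $F$ be $W$-admissible and agree with $PR^a$ on $P_{d+1}$. Then $c_k=a^k$ for $k\le d$, so the minimal polynomial of $a$ gives a rational dependence among $c_0,\dots,c_d$. Applying $T^k$ to it shows that $c$ obeys the same recurrence as $(a^k)_k$. The initial terms agree, so $c_k=a^k$ for all $k$. By Theorem 4, $F=D^c=PR^a$. ∎

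## 6 Comparison with Node PageRank

Wąs and Skibski [9] characterize node PageRank, for real weights, by six axioms with the same names. Four of them are again linear identities whose hypotheses do not involve the measure. Their Baseline equates the centrality of an isolated node with its weight. Their Edge Swap says that no centrality changes when we exchange the ends of two edges whose starts have equal centralities and equal out-degrees.

Node PageRank has the form $\sum_ka^kp^k_v$, where $p^0_v=b(v)$ and $p^{k+1}_v=\sum_{e:(u,v)}p^k_u/\deg^+_u$. The proofs of Lemmas 5–7 apply unchanged to these node profiles. Hence the characterization in [9] also fails on $\mathcal G_W$ whenever some real number is not a ratio of two elements of $W$. For countable $W$, the node heat kernel $\sum_kp^k_v\,t^k/k!$ satisfies all six axioms of [9] on $\mathcal G_W$ for all but countably many $t>0$.

## 7 Related Work

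The closest results are the characterizations of Edge PageRank [8], node PageRank [9] and four feedback centralities [10], all of which allow arbitrary non-negative real node weights. We borrow two techniques from [8, 9]. One is splitting a node into out-twins. The other is swapping an edge with a new edge of the same centrality, as in Lemma 8 of [8], and our feeders generalize the isolated edges used there.

It is observed in [8] that the Edge Seeley index satisfies the axioms restricted to strongly connected graphs. On that class, Baseline is vacuous. In contrast, each class $\mathcal G_W$ contains every underlying multigraph and is closed under all the operations.

Other axioms have been used for unweighted graphs. Altman and Tennenholtz [1] characterized the ranking given by PageRank without decay on strongly connected graphs. Grossi et al. [6] characterized Random Walk Decay on graphs of out-degree at most one.

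Functional rankings are due to Baeza-Yates, Boldi and Castillo [2]. The countability argument in Lemma 7 is standard, and Kloster, Král' and Sullivan [7] used it for walk entropy. Ballini and Deniskin [3] used transcendence theory to describe ties in subgraph centrality. These three papers do not address axiomatic characterizations.

## 8 Conclusions

We showed that the six axioms of Edge PageRank depend on a rich supply of node weights. Among linear measures, they characterize it over a weight group exactly when the ratios of its elements cover the real line. For integer or rational weights, a decay factor in $(0,1)$ of algebraic degree $d$ is singled out by one path with $d+1$ edges, and this length is optimal. For a transcendental decay factor, no finite family of graphs suffices.

Two questions remain open. The first is to describe the $\mathbb Z$-admissible measures whose values on every path are linearly independent over $\mathbb Q$. Lemma 13 gives their form on acyclic graphs, but Theorem 3(c) shows that this need not determine them elsewhere. The second is to find the exact condition on $W$ under which the characterization holds on all graphs without linearity.
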